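# Anonymized Marginals Lift the Curse of Dimensionality for Smooth, Locally Interacting Populations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kifer and Gehrke proposed anonymized marginals as a remedy for the utility that $k$-anonymity loses in high dimensions. To keep privacy checks tractable, they required the published collection to be decomposable. We determine how much the remedy can achieve and how much the restriction costs.

We consider $n$ tuples with $d$ attributes, sampled from a population whose log-density is a sum of mixed-Lipschitz terms on a known hypergraph of bounded rank and degree. Loss is the KL-divergence from the population to the maximum entropy estimate. We give a collection of marginals, in general not decomposable, whose loss per attribute is at most $n^{-2/3}+(k/n)^2$ times a power of $\log(nd)$. With high probability its exact counts are $k$-link and $k$-combinatorially anonymous. For $k\le n^{2/3}$ and $d$ up to about $n^{1/3}$, it also nearly preserves the population's $\ell$-diversity.

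For a fixed hypergraph and deep generalization hierarchies, the best worst-case loss is $(k/n)^{2/w}+n^{-2/(w+2)}$ up to logarithmic factors. Here $w=d$ for one generalized table and $w=1$ for arbitrary collections. For decomposable collections $w$ is a graph width, which equals $d/2$ when all pairs of attributes interact. Finally, there are populations of degree three on which every decomposable collection loses a constant per attribute once $d$ exceeds a multiple of $\log n$.

## 1. INTRODUCTION

A published table is useful if it lets an analyst describe the population behind it. Anonymization by generalization [21] makes this difficult when there are many attributes. A table in which every group has $k$ members has at most $n/k$ groups, and all attributes must share this resolution. This is the curse of dimensionality for $k$-anonymity [2].

Kifer and Gehrke [12] suggested publishing several marginals, each generalized in its own way, and combining them by maximum entropy. Overlapping marginals can expose individuals, and checking for this is NP-hard in general [8]. They therefore used decomposable collections, for which the estimate and the cell bounds have closed forms. Their experiments on five attributes showed large gains. They did not determine whether marginals remove the curse, which marginals to publish, or what decomposability gives up.

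For an example, code age and zip code with four binary digits each, and suppose anonymity allows 16 cells per table. One table can keep two digits of each attribute. We could instead publish five tables that keep $(4,0)$, $(3,1)$, $(2,2)$, $(1,3)$ and $(0,4)$ digits. These form a chain, so they are decomposable. With a third attribute, the same recipe publishes $(2,2,0)$, $(2,0,2)$ and $(0,2,2)$ but not $(2,2,2)$, and decomposability fails. We will see that the recipe remains both useful and anonymous, and that no decomposable collection matches it in the worst case.

Figure 1 shows the outcome for the smooth populations defined in Section 2. The rate $n^{-2/3}$ is the classical minimax rate for estimating one Lipschitz attribute from unanonymized data [22]. So for $k\le n^{2/3}$, the last row pays only logarithmic factors for dimension and anonymity together.

| What is published | Best worst-case loss, up to logarithmic factors |
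|---|---|
| One generalized table | $(k/n)^{2/d}+n^{-2/(d+2)}$ |
| A decomposable collection | $(k/n)^{4/d}+n^{-4/(d+4)}$ |
| An arbitrary collection | $(k/n)^{2}+n^{-2/3}$ |

**Figure 1: Loss of the maximum entropy estimate, for fixed $d\ge2$ and deep hierarchies, when all pairs of attributes interact**

In Section 3 we define the collection and state its guarantees. These depend on $d$ only through $\log d$, apart from the guarantee for diversity. In Section 4 we prove them. The main difficulty is that $d$ may be far larger than $n$, so the published counts can outnumber the tuples. We will nevertheless show that *any* $k$ tuples can be placed in an integer table with exactly the published counts. In Section 5 we find the rate of decomposable collections for every interaction structure, and we show that they can fail outright when $d$ grows.

In summary, we contribute an explicit rate-optimal choice of marginals, a proof of its anonymity that needs no NP-hard check, and matching bounds on the cost of decomposability. As in [12], we use full-domain generalization, the maximum entropy estimate and syntactic privacy definitions.

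## 2. PRELIMINARIES

We first fix notation for marginals, then recall the privacy and utility notions of [12], and then describe the populations.

### 2.1 Tabular Data

Attribute $a\in[d]$ has a binary generalization hierarchy of depth $B_a\ge1$. Its values are the strings in $\Omega_a=\{0,1\}^{B_a}$, and generalizing to level $j$ keeps the first $j$ digits. The digits are the induced attributes of [12]. Let $\Omega=\prod_a\Omega_a$.

A *level vector* $i$ has entries $0\le i_a\le B_a$, size $|i|=\sum_a i_a$ and support $\operatorname{supp} i$. It partitions $\Omega$ into $2^{|i|}$ *cells*. A *table* is a multiset of tuples, and its *marginal at level $i$* lists the count in each cell. A *collection* $\mathcal C$ is a nonempty set of level vectors whose marginals are published.

Densities, integrals and $L^p$ norms are taken with respect to the uniform distribution. The operator $E_i$ averages a function over the cells of level $i$. If $\hat f$ is the empirical density of the table, then its marginal at level $i$ is equivalent to $E_i\hat f$. For a density $f$, we write $f_A$ and $f_{-A}$ for the marginal densities on a set $A$ of attributes and on its complement.

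**Definition 2.1 (Decomposable).** *A collection is decomposable if its members can be placed at the nodes of a tree so that, for every $a$ and $j$, the nodes with $i_a\ge j$ are connected.*

This is the junction tree form of the definition in [12]; see [14].

### 2.2 Privacy and Utility

**Definition 2.2 (Anonymity [12]).** *Published marginals are $k$-link anonymous if each of their counts is $0$ or at least $k$. They are $k$-combinatorially anonymous if every tuple either occurs in no table with these marginals, or occurs at least $k$ times in some such table.*

We treat all attributes as quasi-identifiers here. This only strengthens our positive results.

Let $Q=Q_{\mathcal C}$ be the maximum entropy density with the published marginals. Let $V(\mathcal C)$ be the span of the ranges of $E_i$ for $i\in\mathcal C$. We use two standard facts [7, 14].

- If some strictly positive density has the published marginals, then $Q$ is strictly positive and $\log Q\in V(\mathcal C)$.
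- For a decomposable collection, with $\wedge$ the coordinatewise minimum,
$$Q=\prod_{\text{nodes } i}E_i\hat f\Big/\prod_{\text{edges } ii'}E_{i\wedge i'}\hat f. \tag{1}$$

A density is *$(\alpha,\ell)$-diverse* in an attribute [16] if, given any values of the other attributes, its conditional probabilities $p_1\ge p_2\ge\cdots$ satisfy $p_1\le\alpha\sum_{j\ge\ell}p_j$. *Maxent diversity* [12] asks that $Q$ be diverse.

**Definition 2.3 (Loss).** *For a table sampled from $f$, the loss of $\mathcal C$ is $KL(f\|Q)$. Its empirical loss is $KL(\hat f\|Q)-KL(\hat f\|f)$.*

The empirical loss is the utility measure of [12], shifted by a term that does not depend on $\mathcal C$.

### 2.3 Populations

Let $\mathcal H$ be a family of nonempty sets of attributes, called *hyperedges*. Each hyperedge has at most $r$ attributes, and each attribute lies in at least one and at most $\Delta$ hyperedges.

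Two distinct values whose longest common prefix has length $j$ are at distance $2^{-j}$. For a function $\psi$ of the attributes in $e$, and for $A\subseteq e$, define the mixed difference
$$\partial_A\psi(x,y)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\psi(y_{A'},x_{e\setminus A'}).$$
Let $\|\psi\|$ be the least $M$ such that $|\partial_A\psi(x,y)|\le M\prod_{a\in A}\operatorname{dist}(x_a,y_a)$ for all $x,y$ and $A$, including $A=\emptyset$. For numerical attributes in $[0,1]$, this norm is at most $M$ when $\psi$ and its mixed derivatives of order at most one in each variable are bounded by $M$.

**Definition 2.4 (Smooth Population).** *For $M>0$, the class $\mathcal F(\mathcal H,M)$ consists of the densities $f\propto\exp\big(\sum_{e\in\mathcal H}\psi_e(x_e)\big)$ with every $\|\psi_e\|\le M$.*

We do not assume that the interactions are weak, or that correlations decay. The table consists of $n$ independent samples from $f$.

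Constants $C,c>0$ depend only on $r,\Delta,M$ unless we say otherwise, and may change from line to line. Put $\Lambda=\log_2(4nd)$, and write $X\lesssim Y$ for $X\le\Lambda^CY$. A set $A$ of at most $r$ attributes meets at most $r\Delta$ hyperedges, so
$$c\le f(x_A\mid x_{-A})\le C\qquad\text{and}\qquad c\le f_A\le C. \tag{2}$$

**Lemma 2.1 (Sampling).** *Let $J$ be a set of at most $(4nd)^{C_0}$ level vectors of size at most $L$, where $n2^{-L}\ge\Lambda$. Let $p$ be a density with $E_ip\le C_0$ for all $i\in J$, and draw at most $n$ tuples from $p$. With probability at least $1-1/(2n)$, the count of every cell of every level $i\in J$ is within $C_1\sqrt{n2^{-|i|}\Lambda}$ of its mean. The constant $C_1$ depends only on $C_0$.*

*Proof.* Each count has variance at most $C_0n2^{-|i|}$. Apply Bernstein's inequality and a union bound over at most $n|J|$ cells. ∎

## 3. MULTIRESOLUTION MARGINALS

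In this section we define the collection (Section 3.1) and prove two lemmas about it. The first says that it can describe the population accurately (Section 3.2). The second says that its marginals can be moved freely by small amounts (Section 3.3).

### 3.1 The Collection

We publish the marginals at the levels
$$I_L=\{\,i:\ |i|\le L,\ \operatorname{supp} i\subseteq e\text{ for some } e\in\mathcal H\,\}.$$
Thus each hyperedge spends $L$ digits in every possible way. This is the index set of a sparse grid [5, 19].

**Theorem 3.1.** *There is a constant $C_*=C_*(r,\Delta,M)$ with the following property. Let $f\in\mathcal F(\mathcal H,M)$ and $1\le k\le n$, and let $L\ge1$ be an integer with*
$$2^L\le\Lambda^{-C_*}\min\{n^{1/3},\,n/k\}. \tag{3}$$
*With probability at least $1-1/n$, the collection $I_L$ satisfies all of the following.*

1. *Its loss and its empirical loss are $\lesssim d\,4^{-L}$.*
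2. *Every published count is at least $k$.*
3. *For any $k$ tuples of $\Omega$, with repetitions allowed, some table with exactly the published marginals contains all of them.*
4. *If $d\le\Lambda^{-C_*}2^L$, then for all $x,x'$ that differ in one attribute,*
$$\left|\log\frac{Q(x)}{Q(x')}-\log\frac{f(x)}{f(x')}\right|\le\frac1\Lambda .$$

With the largest admissible $L$, the loss per attribute is $\lesssim n^{-2/3}+(k/n)^2$. If no $L\ge1$ is admissible, then publishing only $n$ meets this bound.

Parts 2 and 3 give $k$-link and $k$-combinatorial anonymity. Under the hypothesis of part 4, if $f$ is $(\alpha,\ell)$-diverse in some attribute, then $Q$ is $(\alpha\exp(1/\Lambda),\ell)$-diverse in it.

### 3.2 Approximating the Population

Let $E_{a,j}$ average over the digits of attribute $a$ beyond the $j$th, and let $E_{a,-1}=0$. The Haar projections
$$D_i=\prod_a(E_{a,i_a}-E_{a,i_a-1})$$
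are mutually orthogonal and satisfy $E_j=\sum_{i\le j}D_i$. Since $I_L$ is closed downward, $\Pi=\sum_{i\in I_L}D_i$ is the orthogonal projection onto $V(I_L)$. Two functions have the same marginals at the levels in $I_L$ exactly when they have the same image under $\Pi$.

Let $\psi$ be a function on a hyperedge. Then $D_i\psi$ is an average of mixed differences over $\operatorname{supp} i$, taken between points that share $i_a-1$ digits in each attribute $a$ of the support. Hence $\|D_i\psi\|_\infty\le2^{r-|i|}\|\psi\|$. Summing over $|i|>L$ gives
$$\|\psi-\Pi\psi\|_\infty\le\varepsilon\|\psi\|,\qquad \varepsilon=C(L+1)^r2^{-L}. \tag{4}$$
Define the residuals $\rho_e=\psi_e-\Pi\psi_e$ and the density $g\propto\exp(\sum_e\Pi\psi_e)$. Note that $\log g\in V(I_L)$.

**Lemma 3.2.** *For $0\le L\le\Lambda$, we have $KL(f\|g)\le Cd\varepsilon^2\lesssim d\,4^{-L}$.*

*Proof.* We have $KL(f\|g)+KL(g\|f)=\sum_e\int(f-g)\rho_e$. Fix $e$ and $x_{-e}$, and let $\varphi$ be the conditional density of $x_e$ under $f$.

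The product rule for differences gives $\|\psi\psi'\|\le2^r\|\psi\|\|\psi'\|$ for functions of $x_e$. Expanding the exponential therefore gives $\|\varphi\|\le C$. Since $\rho_e$ is orthogonal to $\Pi\varphi$, Equation (4) yields
$$\Big|\int\rho_e\varphi\Big|=\Big|\int\rho_e(\varphi-\Pi\varphi)\Big|\le C\varepsilon^2 .$$

The conditional density of $x_e$ under $g$ is proportional to $\varphi\exp(-\sum\rho_{e'})$, where the sum runs over the at most $r\Delta$ hyperedges that meet $e$. It is therefore within $C\varepsilon$ of $\varphi$ pointwise, and the conditional mean of $\rho_e$ under $g$ is also $O(\varepsilon^2)$. Average over $x_{-e}$ and sum over the at most $\Delta d$ hyperedges. ∎

### 3.3 Perturbing the Marginals

Let $\mathcal S$ be the family of nonempty subsets of hyperedges. Color $\mathcal S$ greedily with $q\le C$ colors, so that no hyperedge meets two different sets of the same color. In particular, sets of the same color are disjoint. For a function $z$ on $\Omega$, put
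$$\|z\|_{e,p}=\max\{\|E_iz\|_p:\ i\in I_L,\ \operatorname{supp} i\subseteq e\}.$$

**Lemma 3.3.** *There is a constant $C_2$ with the following property. Let $L\le\Lambda$, and suppose that $\int z=0$ and $\|z\|_{e,\infty}\le\Lambda^{-C_2}$ for all $e$. Then some strictly positive probability density $p$ satisfies $\Pi p=\Pi(f+z)$ and*
$$KL(p\|g)\lesssim d\,4^{-L}+\sum_e\|z\|_{e,2}^2 .$$

*Proof.* We first write the perturbation as a sum of local terms. For $S\in\mathcal S$, let $\Pi_S$ be the sum of the $D_i$ over all $i\in I_L$ with support $S$. By induction on $|S|$, define
$$h_S=\Pi_S\Big(z-\sum_{\emptyset\ne S'\subsetneq S}h_{S'}\,f_{S\setminus S'}\Big).$$
The function $h_S$ depends only on $x_S$ and has mean zero in each of its variables. The operator $\Pi_S$ has at most $(L+1)^r$ terms, each of norm at most $2^r$ on $L^2$ and $L^\infty$. The recursion has depth at most $r$. So (2) gives
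$$\|h_S\|_2\lesssim\|z\|_{e,2},\qquad\|h_S\|_\infty\lesssim\|z\|_{e,\infty}\qquad\text{for } S\subseteq e. \tag{5}$$

Put $z'=\sum_Sh_Sf_{-S}$. The marginal of $h_{S'}f_{-S'}$ on a set $S$ is $h_{S'}f_{S\setminus S'}$ if $S'\subseteq S$, and is zero otherwise. Thus $\Pi_Sz'=\Pi_Sz$ for every $S$. Both functions have integral zero, so $\Pi z'=\Pi z$.

The function $f+z'$ need not be positive, because it has about $d$ terms. We therefore apply the terms one color at a time. Fix a color, and let $U$ be the union of its sets. Given $x_{-U}$, the blocks $x_S$ of this color are independent under $f$, with conditional densities $f(x_S\mid x_{-S})$. Define
$$p_U=f_{-U}\prod_{S\text{ of this color}}\big(f(x_S\mid x_{-S})+q\,h_S(x_S)\big).$$
By (2) and (5), each factor in the product is a positive density in $x_S$ when $C_2$ is large.

A hyperedge meets at most one of these sets. So on every hyperedge, $p_U$ has the same marginal as $f+q\sum_{S\text{ of this color}}h_Sf_{-S}$. Let $p$ be the average of the $p_U$ over the $q$ colors. It agrees with $f+z'$ on every hyperedge, and hence $\Pi p=\Pi(f+z)$.

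Convexity, the chain rule and the bound $KL\le\chi^2$ give $KL(p\|f)\le C\sum_S\|h_S\|_2^2$. Finally,
$$KL(p\|g)=KL(p\|f)+KL(f\|g)+\sum_e\int(p-f)\rho_e .$$
The marginal of $p-f$ on $e$ is $\sum_{S\subseteq e}h_Sf_{e\setminus S}$. So the term for $e$ in the last sum is at most $C\varepsilon\sum_{S\subseteq e}\|h_S\|_2\lesssim\varepsilon^2+\|z\|_{e,2}^2$. Lemma 3.2 and (5) complete the proof. ∎

## 4. UTILITY AND PRIVACY

We now prove Theorem 3.1. The constant $C_*$ is chosen last, and no other constant in this section depends on it. By Lemma 2.1 and Hoeffding's inequality, with probability at least $1-1/n$ every hyperedge satisfies
$$\|\hat f-f\|_{e,\infty}\le C\sqrt{2^L\Lambda/n},\qquad\Big|\int(\hat f-f)\rho_e\Big|\le C\varepsilon\sqrt{\Lambda/n}. \tag{6}$$
We assume (6) from now on. Part 2 follows at once from (2), (3) and (6). Note also that (3) gives $2^L/n\le4^{-L}$.

### 4.1 Utility

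Lemma 3.3 with $z=\hat f-f$ provides a strictly positive density with the published marginals. Hence $Q>0$, and $\theta=\log(Q/g)$ lies in $V(I_L)$. Therefore
$$\int\hat f\theta=\int Q\theta=KL(Q\|g)\ge0. \tag{7}$$
In addition, every probability density $p$ satisfies
$$\int p\theta=KL(p\|g)-KL(p\|Q)\le KL(p\|g). \tag{8}$$

We reflect the true marginals through the published ones. Lemma 3.3 with $z=2(\hat f-f)$ gives a density $p$ with $\Pi(f+p)=2\Pi\hat f$ and $KL(p\|g)\lesssim d\,4^{-L}$. By (7), $\int(f+p)\theta\ge0$. Then (8) and Lemma 3.2 give
$$KL(f\|Q)=KL(f\|g)-\int f\theta\le KL(f\|g)+KL(p\|g)\lesssim d\,4^{-L}.$$
This argument needs no bound on the parameters of $Q$.

By (7) we also have $KL(\hat f\|Q)\le KL(\hat f\|g)$. So the empirical loss is at most
$$\int\hat f\log(f/g)=KL(f\|g)+\sum_e\int(\hat f-f)\rho_e\lesssim d\,4^{-L},$$
where we used (6). This proves part 1.

### 4.2 Diversity

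Let $x$ and $x'$ differ in one attribute, and write $\delta_x$ for the unit mass at $x$. Put $v=\tau(\delta_x-\delta_{x'})$, where $\tau=2^{-L}\Lambda^{-C_3}$ and $C_3$ is a large constant. The marginals of $v$ vanish on all but at most $\Delta$ hyperedges. On those,
$$\|v\|_{e,\infty}\le\tau2^L\qquad\text{and}\qquad\|v\|_{e,2}^2\le2\tau^22^L.$$

Apply Lemma 3.3 with $z=\hat f-f+v$. For the resulting density $p$, Equations (7) and (8) give
$$\tau\big(\theta(x)-\theta(x')\big)\le\int p\theta\le\Lambda^{C}\big(d\,4^{-L}+\tau^22^L\big),$$
where $C$ does not depend on $C_3$. Thus
$$\theta(x)-\theta(x')\le\Lambda^{C+C_3}d\,2^{-L}+\Lambda^{C-C_3}.$$

Choose $C_3$ large, and then $C_*$ large. Under the hypothesis of part 4, the right side is at most $1/(2\Lambda)$. The same bound holds with $x$ and $x'$ exchanged. Finally, $\log(g/f)$ changes by at most $C\varepsilon\le1/(2\Lambda)$ between $x$ and $x'$. This proves part 4.

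### 4.3 Combinatorial Anonymity

Lemma 3.3 produces fractional tables, whereas part 3 requires an integer table with exact counts. We will sample from a fractional table and then repair the sampling errors, using a small set of rows reserved in advance. Call two signed tables *equivalent* if they have the same marginals at all levels in $I_L$.

Let $u$ be a cell of a nonzero level $i\in I_L$ with support $S$. Call $u$ *odd* if its prefix in each attribute of $S$ ends with the digit $1$. For $A\subseteq S$, let $u^A$ be the following tuple: take the prefixes of $u$, change the last digit to $0$ in each attribute of $A$, and fill all remaining digits with zeros. Define
$$G_u=\sum_{A\subseteq S}(-1)^{|A|}\delta_{u^A}=P_u-N_u .$$
The positive part $P_u$ and the negative part $N_u$ each consist of $2^{|S|-1}$ tuples, and these tuples are zero outside $S$.

**Lemma 4.1.** *A signed table $Z$ of total count zero is equivalent to $\sum_{u\text{ odd}}Z(u)\,G_u$, where $Z(u)$ is its count in the cell $u$.*

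*Proof.* Let $x_a|j$ be $x_a$ with all digits beyond the $j$th set to zero. Define
$$H_i(x)=\bigotimes_a\big(\delta_{x_a|i_a}-\delta_{x_a|(i_a-1)}\big),$$
omitting the second term when $i_a=0$.

Fix $j\in I_L$. If $i\not\le j$, then $H_i(x)$ has zero marginal at level $j$. The sum over $i\le j$ telescopes to a unit mass in the level-$j$ cell of $x$. Hence $\delta_x$ is equivalent to $\sum_{i\in I_L}H_i(x)$.

For $i\ne0$, the term $H_i(x)$ equals $G_u$ if the level-$i$ cell $u$ of $x$ is odd, and is zero otherwise. The term $H_0(x)$ does not depend on $x$, so it cancels when we sum against $Z$. ∎

*Proof of part 3.* Let $C_1$ be the constant of Lemma 2.1 for the levels $I_L$ and for densities whose marginals exceed those of $f$ by at most $1$. For an odd cell $u$ of level $i$, put $\Gamma_u=\lceil C_1\sqrt{n2^{-|i|}\Lambda}\,\rceil$.

**Reserving rows.** For each $S\in\mathcal S$, make a list that contains $\Gamma_u$ copies of $P_u$ and $\Gamma_u$ copies of $N_u$, for every odd cell $u$ with support $S$. The number of tuples in this list is at most
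$$C\sum_{i\in I_L:\ \operatorname{supp} i=S}2^{|i|}\sqrt{n2^{-|i|}\Lambda}\ \lesssim\ \sqrt{n2^L}.$$

For each color, form one block of rows by writing the lists of that color side by side. Each list occupies its own columns $S$, and all other entries are zero. The $q$ blocks together have $\lesssim\sqrt{n2^L}$ rows, although they serve all $d$ attributes.

Suppose we replace one copy of $N_u$ by $P_u$ in the columns $S$. We claim that this adds $G_u$, up to equivalence.

- If a hyperedge $e$ meets $S$, then it meets no other set of that color. The block is therefore zero on $e\setminus S$, and the marginal on $e$ changes by that of $G_u$.
- If $e$ misses $S$, then its marginal does not change, and the marginal of $G_u$ on $e$ is zero.

The reverse replacement subtracts $G_u$. Different replacements use different entries. So we can add $\sum_um_uG_u$ for any integers with $|m_u|\le\Gamma_u$.

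**Filling the table.** Let $T_0$ consist of these blocks and the $k$ prescribed tuples. Let $n_0$ be its number of rows and $\hat f_0$ its empirical density. By (3),
$$\frac{n_02^L}{n}\lesssim\sqrt{\frac{8^L}{n}}+\frac{k2^L}{n}\le2\Lambda^{-C_*}.$$
In particular $m=n-n_0\ge n/2$. The other $m$ rows should have the marginals of $y=(n\hat f-n_0\hat f_0)/m$. Since $E_i\hat f_0\le2^L$ for $i\in I_L$, we have
$$\|y-f\|_{e,\infty}\le2\|\hat f-f\|_{e,\infty}+Cn_02^L/n\le\Lambda^{-C_2}$$
when $C_*$ is large. Lemma 3.3 gives a probability density $p$ with the marginals of $y$. By Lemma 2.1, some sample $T_1$ of $m$ tuples from $p$ has its count in every odd cell $u$ within $\Gamma_u$ of the mean.

**Repairing the errors.** Let $T$ be the original table, and put $Z=T-T_0-T_1$. This is an integer signed table of total count zero, and $|Z(u)|\le\Gamma_u$ for every odd cell $u$. Use replacements in the reserved blocks to add $\sum_uZ(u)G_u$. By Lemma 4.1, the resulting table is equivalent to $T$. It still contains the prescribed tuples. ∎

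## 5. DECOMPOSABLE COLLECTIONS

We now measure the cost of decomposability. In Section 5.1 we introduce the relevant width. In Section 5.2 we obtain matching bounds for a fixed hypergraph, and in Section 5.3 we let the number of attributes grow.

### 5.1 Resolution Width

Say that $\mathcal C$ *covers* $I_R$ if every $i\in I_R$ satisfies $i\le j$ for some $j\in\mathcal C$. In this subsection we place no bound on the depth of the hierarchies.

**Definition 5.1 (Resolution Width).** *Let $W(R)$ be the least value of $\max_{j\in\mathcal C}|j|$ over decomposable collections $\mathcal C$ that cover $I_R$. The resolution width of $\mathcal H$ is $\omega=\sup_{R\ge1}W(R)/R$.*

Let $G$ be the graph that joins two attributes when they lie in a common hyperedge, and let $\mathrm{tw}$ be its treewidth.

**Proposition 5.1.** *The resolution width has the following properties.*

1. *$\omega(R-r)\le W(R)\le\omega R$ for all $R\ge1$.*
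2. *$\max\{1,(\mathrm{tw}+1)/2\}\le\omega\le\mathrm{tw}+1$.*
3. *If $G$ is complete and $d\ge2$, then $\omega=d/2$.*
4. *$\omega=1$ if and only if $G$ is a forest.*

*Proof.* (1) The upper bound is the definition. For the lower bound, assume $R>r$ and let $m$ be a positive integer. The maps $j\mapsto mj$ and $j\mapsto\lfloor j/m\rfloor$ preserve decomposability.

The first map turns a cover of $I_R$ into a cover of $I_{m(R-r)}$, because $\lceil i/m\rceil\in I_R$ for every $i\in I_{m(R-r)}$. The second turns a cover of $I_{mR'}$ into a cover of $I_{R'}$. Hence, for every $R'$,
$$(R-r)\,W(R')\le W\big((R-r)R'\big)\le R'\,W(R).$$
Divide by $R'$ and take the supremum.

(2) Take a tree decomposition of $G$ and give level $R$ to every attribute in each bag. Each hyperedge lies in a bag, so this covers $I_R$. Conversely, take a decomposable cover of $I_R$ with $R$ even. The sets $\{a:j_a\ge R/2\}$ form a tree decomposition of $G$, so $W(R)\ge(\mathrm{tw}+1)R/2$. Clearly $W(R)\ge R$.

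(3) Let $R$ be even, and put $(R/2,\dots,R/2)$ at a central node. For each attribute $a$, attach a path. Its $t$th node, for $1\le t\le R/2$, has level $R/2+t$ in $a$ and level $R/2-t$ in every other attribute. This tree satisfies Definition 2.1, and all sizes are at most $dR/2$.

A vector of size at most $R$ either lies below the center, or has one entry $R/2+t$ and all others at most $R/2-t$. So the tree covers $I_R$. Part 1 with $R\to\infty$ gives $\omega\le d/2$, and part 2 gives the reverse inequality.

(4) If $G$ has a cycle, then $\omega\ge3/2$ by part 2. If $G$ is a forest, represent each attribute $a$ by the vector with level $R$ in $a$ alone. Replace each edge $ab$ by the path of vectors with levels $(R-t,t)$ in $(a,b)$. Joining the components gives a decomposable cover with all sizes equal to $R$. ∎

### 5.2 The Effective Dimension

In this subsection $\mathcal H$ is fixed, and constants may depend on $\mathcal H$ and $M$. Every $f\in\mathcal F(\mathcal H,M)$ then lies between two positive constants. We compare three families of collections, each with an *effective dimension* $w$:

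- single marginals, with $w=d$;
- decomposable collections, with $w=\omega$;
- all collections, with $w=1$.

**Theorem 5.2.** *Let $n$ be sufficiently large, let $1\le k\le n$, and let every $B_a\ge2\log_2n$. For each of the three families, put*
$$\mathcal R_w=(k/n)^{2/w}+n^{-2/(w+2)}.$$

1. *The family contains a collection, chosen without seeing the data, with the following property. For every $f\in\mathcal F(\mathcal H,M)$, with probability at least $1-1/n$, it is $k$-link and $k$-combinatorially anonymous and has loss $\lesssim\mathcal R_w$.*
2. *For some $f\in\mathcal F(\mathcal H,M)$, with probability at least $3/4$, every $k$-link anonymous collection in the family has loss $\gtrsim\mathcal R_w$.*

Part 2 holds for all collections simultaneously, so it applies to any search procedure that inspects the data. Its proof uses a population with an interaction at every level of a given size.

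**Lemma 5.3.** *Let $1\le R\le\min_aB_a$ and $R\le 2\Lambda$. There is an $f\in\mathcal F(\mathcal H,M)$ such that, for every table, every collection that fails to cover $I_R$ has loss $\gtrsim4^{-R}$.*

*Proof.* Let $J=\{i\in I_R:|i|=R\}$. For $i\in J$, put
$$\xi_i(x)=\prod_{a\in\operatorname{supp} i}(-1)^{x_{a,i_a}},$$
where $x_{a,j}$ is the $j$th digit of $x_a$. A nonzero difference of $\xi_i$ in attribute $a$ forces a distance of at least $2^{1-i_a}$ in that attribute. Hence $\|\xi_i\|\le2^R$. So with $\gamma=M2^{-R}/|J|$, the density $f\propto\exp(\gamma\sum_{i\in J}\xi_i)$ lies in $\mathcal F(\mathcal H,M)$.

If $\mathcal C$ fails to cover $I_R$, then it fails to cover some $i\in J$. We may assume $Q>0$, since otherwise the loss is infinite. Fix all digits except the at most $r$ digits that appear in $\xi_i$, and consider the resulting cube.

On this cube, the coefficient of $\xi_i$ in $\log f$ is $\gamma$, because no other member of $J$ involves all of these digits. The coefficient in $\log Q$ is zero, because each marginal in $\mathcal C$ omits one of these digits. The conditional probabilities of $f$ on the cube are bounded below, so those of $Q$ differ from them by at least $c\gamma$ at some point. Pinsker's inequality and the chain rule give $KL(f\|Q)\ge c\gamma^2\gtrsim4^{-R}$. ∎

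*Proof of Theorem 5.2.* (1) For the family of all collections, apply Theorem 3.1. For the other two families, let $L$ be the largest integer with
$$2^L\le\min\{n^{w/(w+2)},\ \Lambda^{-C}n/k\},$$
where $C$ is large. If this gives $L\le0$, publishing only $n$ suffices. Otherwise put $R=\lfloor L/w\rfloor$. The family contains a decomposable collection $\mathcal C$ that covers $I_R$ with all sizes at most $L$. Removing members that lie below other members leaves at most $(L+1)^d\lesssim1$ of them.

By Lemma 2.1, with probability at least $1-1/n$ every count is at least $k$, and $KL(E_if\|E_i\hat f)\lesssim2^L/n$ for all $i\in\mathcal C$. The sharp cell bounds for decomposable collections [9, 12] then give $k$-combinatorial anonymity. Indeed, after subtracting $k$ copies of any tuple, the marginals are still nonnegative and consistent, so they can be glued along the tree.

Let $Q^*$ be given by (1) with $f$ in place of $\hat f$. It minimizes $KL(f\|\cdot)$ among densities whose logarithm lies in $V(\mathcal C)$. Lemma 3.2, applied with $R$ in place of $L$, therefore gives $KL(f\|Q^*)\lesssim4^{-R}$. Dropping the nonpositive terms that come from the edges in (1), we get
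$$KL(f\|Q)\le KL(f\|Q^*)+\sum_{i\in\mathcal C}KL(E_if\|E_i\hat f)\lesssim4^{-L/w}+2^L/n\lesssim\mathcal R_w.$$

(2) Let $C$ be large, and put
$$L_1=\lceil\log_2(\Lambda^Cn/k)\rceil,\qquad L_2=\lceil\log_2n^{w/(w+2)}\rceil,\qquad L_0=\min\{L_1,L_2\}.$$
Then $4^{-L_0/w}\gtrsim\mathcal R_w$. Let $R=\lceil L_0/w\rceil+r$, and take $f$ from Lemma 5.3.

No collection in the family with all sizes below $L_0$ covers $I_R$. For decomposable collections this is Proposition 5.1(1), and for the other two families it is immediate. Every such collection therefore has loss $\gtrsim\mathcal R_w$.

Any other collection has a member that can be coarsened to a level $j$ with $|j|=L_0$. There are at most $(L_0+1)^d$ such levels, and we consider two cases.

*Case $L_1<L_2$.* Here $k\ge2$. Anonymity is preserved by coarsening, and at level $j$ it requires the first tuple to share its cell with at least $k/2$ others. By Markov's inequality, this has probability $O(n2^{-L_1}/k)=O(\Lambda^{-C})$. A union bound shows that, with probability at least $3/4$, none of these levels is anonymous.

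*Case $L_2\le L_1$.* Each count at level $j$ is binomial with mean of order $n2^{-L_2}$, which tends to infinity. The sum of the absolute deviations of the counts therefore has expectation at least $c\sqrt{n2^{L_2}}$. Changing one tuple changes this sum by at most $2$. By McDiarmid's inequality, it falls below half its expectation with probability at most $\exp(-c2^{L_2})$.

So with probability at least $3/4$, we have $\|E_jf-E_j\hat f\|_1\ge c\sqrt{2^{L_2}/n}$ for all of these $j$. Since $E_jQ=E_j\hat f$, Pinsker's inequality gives $KL(f\|Q)\ge c2^{L_2}/n\gtrsim\mathcal R_w$. ∎

Figure 1 follows from Theorem 5.2 and Proposition 5.1(3). By Proposition 5.1(4), decomposable collections match the rate of arbitrary ones for all $k$ exactly when $G$ is a forest.

### 5.3 Many Attributes

When $d$ grows, decomposable collections can lose a constant per attribute. For $k$ at least logarithmic, this also holds for the empirical measure of [12]. There anonymity is the cause, since publishing the whole table would give $KL(\hat f\|Q)=0$.

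**Theorem 5.4.** *For every $M>0$ there are constants $c,C>0$ with the following property. Let $n\ge2$, and let $d\ge C\log_2n$ be even. There are a 3-regular graph $\mathcal H$ on $d$ binary attributes and an $f\in\mathcal F(\mathcal H,M)$ such that:*

1. *For every table of $n$ tuples, every decomposable collection has loss at least $cd$.*
2. *If $k\ge C\Lambda$ and $n\ge C\Lambda^2$, then with probability at least $1-3/n$, every $k$-link anonymous decomposable collection has empirical loss at least $cd$.*

On the same population, Theorem 3.1 makes both losses $\lesssim d\,(n^{-2/3}+(k/n)^2)$.

*Proof.* There is an absolute constant $\kappa>0$ such that, for all large even $d$, some 3-regular graph has at least $\kappa|A|$ edges leaving every vertex set $A$ with $|A|\le d/2$ [4]. Take such a graph, and put $\psi_{ab}=(M/4)(-1)^{x_a+x_b}$. Level vectors are now simply sets of attributes.

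**Claim.** There is a $c_0>0$ with the following property. If $\mathcal C$ is decomposable with all sizes at most $c_0d$, and $Q'$ is a positive density with $\log Q'\in V(\mathcal C)$, then $KL(f\|Q')\ge c_0d$.

To prove the claim, take a balanced separator $X$ among the nodes of the junction tree. It splits the remaining attributes into groups of size at most $d/2$, such that no marginal meets two groups. Merge the groups into two sets $A$ and $B$ with $d/4\le|A|\le d/2$. For small $c_0$, at least $\kappa d/4-3|X|\ge\kappa d/8$ edges join $A$ to $B$. Greedily choose an induced matching of $\Omega(d)$ of these edges, and condition on all attributes outside it.

Under $Q'$, the endpoints in $A$ are conditionally independent of those in $B$. So $KL(f\|Q')$ is at least the conditional mutual information between the two sets of endpoints under $f$. Under $f$, the matched pairs are conditionally independent of one another. Each pair has probabilities bounded below and log odds ratio $M$, so each contributes a positive constant. This proves the claim.

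(1) A marginal with more than $\log_2n$ attributes has an empty cell. Then $Q$ has a zero, and the loss is infinite. Otherwise all sizes are at most $c_0d$, and either $Q$ has a zero or the claim applies to it.

(2) By (2), any fixed values on a set of $m$ attributes have probability at most $(1-\beta)^m$, for a constant $\beta>0$. Take $m=\lceil C'\log_2n\rceil$ with $C'$ large, and then take $C$ large enough that $m\le c_0d$. The probability that some $k$ tuples agree on some $m$ attributes is at most
$$n^kd^m(1-\beta)^{(k-1)m}\le1/n .$$
Outside this event, every anonymous marginal has fewer than $m$ attributes.

An anonymous marginal of this size is specified by its attribute set $A$ and by at most $n/k$ pairs of a cell and a count. There are at most $(d+1)^m(2^mn+1)^{n/k}$ possibilities. A given one, with empirical density $y$, occurs with probability at most $\exp(-n\,KL(y\|f_A))$.

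Fix a small constant $\zeta>0$. For large $C$, a union bound shows that, with probability at least $1-1/n$, all of these marginals satisfy $KL(\hat f_A\|f_A)\le\zeta$. By Hoeffding's inequality, with probability at least $1-1/n$ we also have $|\int(\hat f-f)\psi_e|\le\sqrt\zeta$ for all $e$.

Now let $\mathcal C$ be anonymous and decomposable. Order the published attributes along the junction tree, so that
$$Q=\prod_a\hat f(x_a\mid x_{\mathrm{pa}(a)}),$$
where each set $\{a\}\cup\mathrm{pa}(a)$ lies within a member of $\mathcal C$. These sets are themselves anonymous. Put $Q'=\prod_af(x_a\mid x_{\mathrm{pa}(a)})$. The empirical loss equals
$$\int\hat f\log(f/Q')-\int\hat f\log(Q/Q').$$

By the chain rule, the second integral is at most $\zeta d$. Up to an additive constant, $\log(f/Q')$ is a sum of $O(d)$ bounded terms, namely the $\psi_e$ and the $-\log f(x_a\mid x_{\mathrm{pa}(a)})$. Replacing $\hat f$ by $f$ changes the integral of each term by $O(\sqrt\zeta)$, using Pinsker's inequality for terms of the second kind. The empirical loss is therefore at least $KL(f\|Q')-O(\sqrt\zeta\,d)$. For small $\zeta$, the claim shows that this is at least $c_0d/2$. ∎

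## 6. RELATED WORK

The publishing framework, the privacy definitions and the reduction of hierarchies to digits come from [12]. The curse of dimensionality for $k$-anonymity was identified in [2], and vertical fragmentation was studied as a remedy in [25]. Fitting a graphical model to a set of marginals is now also a standard step in differentially private data release [17]. We know of no earlier matching bounds for the utility of anonymized marginals.

The index set $I_L$, the estimate (4) and the telescoping identity in Lemma 4.1 are standard for sparse grids [5, 19]. It is also known that mixed smoothness gives nearly one-dimensional statistical rates in fixed dimension [15]. KL rates for maximum entropy density estimates go back to Barron and Sheu [3]. Abbeel, Koller and Ng [1] learn discrete factor graphs of bounded degree with little dependence on $d$, using a different estimator based on Markov blankets. Vandermeulen, Tai and Aragam [24] obtain graph-dependent rates under ordinary Lipschitz conditions. Section 4.1 instead analyzes the maximum entropy estimate itself, from the hyperedge marginals alone and uniformly in $d$.

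Cormode, Garofalakis and Shekelyan [6] study overlapping dyadic histograms for range queries. One of their schemes also roughly halves an exponent in $d$. Their error measure differs from ours.

Sharp cell bounds are known for decomposable marginals [9], and more general Fréchet inequalities are given in [23]. Without decomposability, integer feasibility is hard [8], and the integer and fractional bounds can be far apart [20]. Kuperberg, Lovett and Peled [13] construct arrays with exactly uniform marginals, when the number of rows is polynomially large in the number of constraints. Section 4.3 handles non-uniform marginals and allows far fewer rows than constraints. Reserving a flexible structure to correct final errors is the absorbing method of [18].

## 7. CONCLUSIONS AND FUTURE WORK

For smooth populations with bounded interactions, anonymized marginals remove the curse of dimensionality up to logarithmic factors. Decomposability is what prevents this in the original framework. It only halves the effective dimension when all pairs interact, and it is not needed for anonymity.

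Our results have several limits.

- The privacy definitions are those of [12]. They do not imply differential privacy, and they do not exclude statistical membership attacks [10] when $d$ is large.
- Diversity is proved only in the range of Theorem 3.1(4).
- The lower bounds concern full-domain generalization and the maximum entropy estimate. Other estimators may extract more from the joint fluctuations of the counts, as in the attack of [11].
- The hypergraph is assumed known. The release is easy to compute, but we give no efficient algorithm for $Q$ when $d$ is large.

Choosing the hypergraph from the data, and finding the best rate that any estimator can obtain from a decomposable collection, are natural next questions.
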